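\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{On the limits of discrimination between classes\\
of distribution tails under censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests between classes of distribution tails that use only the part
of a right-censored sample from its $(k+1)$th largest uncensored value upwards,
where $k$ is non-random, $k\to\infty$ and $k=o(n)$. For strictly one-sided
classes with continuous hazard rates we prove a converse to Rodionov's
consistency theorem: some test is consistent under every unknown, unbounded
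random censoring law if and only if the classes have a separating function.
In that case a Hill-type test is consistent. For alternatives satisfying
Rodionov's weaker C-condition with parameter $\eps$, the condition
$k/\ln^2n\to\infty$ is necessary and sufficient under random censoring. Under
adaptive censoring the threshold is sharp and equals
$\frac{32}{27}\eps^{-2}\ln^3n$.
\end{abstract}

\section{Introduction}

Consider independent lifetimes $X_1,\ldots,X_n$ with a common distribution
function (d.f.) $F$. All lifetime d.f.'s in this paper are continuous and have
an infinite right endpoint. We write $\overline F=1-F$ and
$\La_F=-\ln\overline F$, and $h_F=\La_F'$ for the hazard rate when it exists.
The problem is to decide from the largest observations whether $F$ lies in a
class $A_0$ of lighter tails or in a class $A_1$ of heavier ones.

Rodionov \cite{R18} solved this problem for complete samples, with no domain
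of attraction assumption, provided that a \emph{separating function} exists.
This is a d.f.\ $F_0$ whose hazard eventually lies between the hazards of the
two classes with a proportional margin (the B-condition). He proved that a
Hill-type test built from $F_0$ and the $k+1$ largest observations is
consistent for every \emph{intermediate} sequence, that is, when
$k=k_n\to\infty$ and $k/n\to0$. He also allowed a margin that shrinks like
$\eps/\La_{F_0}$ (the C-condition), assuming that $k/(\ln n)^{2+\eta}\to\infty$
for some $\eta>0$ and that $\overline F$ is eventually bounded by a positive
power of $\overline F_0$; see also \cite{R17}. Later work treats discrete tails
\cite{KR} and unknown location and scale \cite{R23}, again for separable
classes. These are sufficient conditions, and we ask how far they can be
relaxed if arbitrary tests are allowed.

For complete samples they are far from necessary. Let
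$\overline F_0(x_n)=1/n$ and decide for $A_1$ when $\max X_i>x_n$. The error
probabilities at $G\in A_0$ and $H\in A_1$ are at most $n\overline G(x_n)$ and
$\exp(-n\overline H(x_n))$. They vanish as soon as
$\overline G=o(\overline F_0)$ and $\overline F_0=o(\overline H)$. But this
test depends on the location of the largest observations, which censoring
changes, and censored data from insurance and reliability are among the
motivations of \cite{R18}. We show that under censoring the hazard conditions
of \cite{R18} determine what is possible. Our tests see $n$ and all the
observations from the $(k+1)$th largest uncensored one upwards.

Our first result concerns strictly one-sided classes with continuous hazard
rates (Definition~\ref{def2}) and an unknown censoring law. A separating
function is then necessary as well as sufficient. So if any test is
consistent for some intermediate sequence, a Hill-type test is consistent for
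all of them. Next we find how many uncensored observations are needed for a
given margin. Under the C-condition and random censoring the answer is
$k/\ln^2n\to\infty$. If censoring may depend on the failures already observed,
the answer changes to $\frac{32}{27}\eps^{-2}\ln^3n$. One test attains this
constant for all $\eps$, and it also attains the sharp constant under the
B-condition. The lower bounds are for non-random $k$ and do not apply to tests
that use the whole sample.

Statistics of extremes under random censoring has been developed mainly for
estimation, with both laws in a maximum domain of attraction
\cite{BGDF,EFG,BR}. The statistic we use is the ratio of expected to observed
failures from the one-sample log-rank test \cite{Breslow}. For a Pareto $F_0$
it is a multiple of the censored Hill estimator of \cite{BGDF,EFG}, with a
different choice of threshold. The upper bounds rest on standard counting
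process martingales \cite{ABGK}. Building one unfavourable law in stages is a
familiar way to disprove consistency; see \cite{DP} for the general theory of
discernible hypotheses. The extra logarithm under adaptive censoring comes
from the mechanism of the Erd\H os--R\'enyi law \cite{ER}, and its constant
from the Chernoff information \cite{Chernoff}. We know of no earlier converse
to the separation assumption, and of no earlier lower bounds on $k$, for
discrimination of censored tails.

Section~2 describes the model and the tests. Section~3 states the results, and
Section~4 proves them.

\section{The model and the tests of discrimination}

The $i$th item is withdrawn at a time $W_i\in(-\infty,+\infty]$, and we record
$Z_i=\min(X_i,W_i)$ and $\delta_i=I(X_i\le W_i)$. An observation with
$\delta_i=1$ is called a failure. Let $Y(x)=\#\{i:Z_i>x\}$ be the number of
items at risk. Throughout, $k=k_n$ is a non-random intermediate sequence and
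$L=\ln n$.

Let $Q$ be the $(k+1)$th largest failure time. The retained data $D_n$ consist
of $Q$ and the unordered list of all pairs $(Z_i,\delta_i)$ with $Z_i>Q$. If
there are at most $k$ failures, we put $Q=-\infty$ and $D_n=\varnothing$.
Without censoring, $D_n$ is the set of the $k+1$ largest order statistics. We
count failures because the $k$ largest $Z_i$ may all be censored.

We consider two censoring mechanisms.

\emph{Random censoring.} The $W_i$ are i.i.d.\ and independent of the
lifetimes. Their law is unknown, does not depend on $n$, and satisfies
$P(W_1>x)>0$ for all $x$. We call this law \emph{regular} if it is
concentrated on $(0,\infty)$, has a continuous nondecreasing hazard rate
there, and belongs to the Gumbel maximum domain of attraction.

\emph{Adaptive censoring.} For each $n$, the $W_i$ are stopping times of a
filtration in which the processes $I(X_i\le x)-\La_F(\min(X_i,x))$ are
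martingales. Thus withdrawals may depend on the past but cannot anticipate
failures. This is the usual framework of independent censoring \cite{ABGK},
and it covers adaptive progressive schemes \cite{CI}. We also require that
$Q\to+\infty$ in probability, so that $D_n$ concerns the tail. By
Lemma~\ref{L1} below, random censoring is a special case.

A \emph{test} is a sequence of measurable functions
$\varphi_n=\varphi_n(D_n)\in[0,1]$, giving the probability of rejecting $A_0$.
It is \emph{consistent} under a mechanism if, for every censoring of that
kind, $E\varphi_n\to0$ for each $F\in A_0$ and $E\varphi_n\to1$ for each
$F\in A_1$. An inequality between functions or measures holds
\emph{eventually} if it holds on some half-line $(x_0,\infty)$.

\begin{definition}[\cite{R18}]
The condition $B(G,H)$ holds if $\overline G^{\,1-\eps}/\overline H$ is
eventually nonincreasing for some $\eps\in(0,1)$. Equivalently,
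\[
d\La_H\le(1-\eps)\,d\La_G\quad\text{eventually}.
\]
A d.f.\ $F_0$ is a \emph{separating function} for $A_0$ and $A_1$ if
$B(G,F_0)$ and $B(F_0,H)$ hold for all $G\in A_0$ and $H\in A_1$. Here $\eps$
and $x_0$ may depend on $G$ and $H$.
\end{definition}

Let $\cH$ be the set of d.f.'s that eventually have a positive continuous
hazard rate. By strictly one-sided classes we mean the following.

\begin{definition}\label{def2}
Nonempty sets $A_0,A_1\subset\cH$ are called a \emph{lower} and an
\emph{upper} class, respectively, if
\begin{align*}
A_0&=\{F\in\cH:\ B(F,G)\text{ for some }G\in A_0\},\\
A_1&=\{F\in\cH:\ B(H,F)\text{ for some }H\in A_1\}.
\end{align*}
\end{definition}

So a lower class contains, with each of its members, every d.f.\ in $\cH$ with
an eventually larger hazard rate, and also some d.f.\ with a proportionally
smaller one. The reverse holds for an upper class.

\begin{example}
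Every nonempty family $\mathcal G\subset\cH$ generates the lower class
$\{F\in\cH:B(F,G)\text{ for some }G\in\mathcal G\}$, and similarly an upper
class. The Pareto law with extreme value index $\gamma$ generates the classes
given by $\liminf xh_F(x)>1/\gamma$ and by $\limsup xh_F(x)<1/\gamma$, and it
separates them.
\end{example}

\begin{example}\label{ex2}
Consider power or lighter tails against logarithmic or heavier ones:
\begin{align*}
A_0&=\{F\in\cH:\ \liminf xh_F(x)>0\},\\
A_1&=\{F\in\cH:\ xh_F(x)\to0,\ \La_F(x)=O(\ln\ln x)\}.
\end{align*}
These are a lower and an upper class, and $B(G,H)$ holds with every
$\eps\in(0,1)$ for all $G\in A_0$, $H\in A_1$. The maximum of a complete sample
discriminates between them: use $\exp(-\sqrt{\ln x})$ as the intermediate tail
in the test of Section~1.

However, no d.f.\ $F_0$ separates them. Otherwise, comparison with Pareto laws
would give $\Delta_j:=\La_{F_0}(2^j+1)-\La_{F_0}(2^j)=o(2^{-j})$. For each
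large $j$, add to the hazard rate $1/(x\ln x)$ a trapezoidal bump equal to
$\Delta_j$ on $[2^j,2^j+1]$ and supported in $[2^j-1,2^j+2]$. The resulting
d.f.\ $H$ lies in $A_1$ and violates $B(F_0,H)$.
\end{example}

Fix a d.f.\ $F_0$, write $\La_0=\La_{F_0}$, and put
\[
R=R_{k,n}=\frac1k\sum_{i:\,Z_i>Q}\bigl(\La_0(Z_i)-\La_0(Q)\bigr)
=\frac1k\int_Q^\infty Y\,d\La_0 .
\]
For a complete sample this is the statistic of \cite{R18}, and the test of that
paper becomes
\begin{equation}\label{test1}
\text{reject if}\quad R>1+z_{1-\alpha}/\sqrt k,
\end{equation}
where $z_{1-\alpha}$ is a fixed standard normal quantile.

To describe close tails, take $\beta\in[0,1]$ and $\eps>0$, with $\eps<1$ if
$\beta=0$. Define
\begin{align*}
\Theta_0&=\{F:\ d\La_F\ge d\La_0\text{ eventually}\},\\
\Theta_{\beta,\eps}&=\{F:\ d\La_F\le(1-\eps\La_0^{-\beta})\,d\La_0
\text{ eventually}\}.
\end{align*}
No densities are assumed here. The case $\beta=0$ is the condition $B(F_0,F)$
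with parameter $\eps$. The case $\beta=1$ says that
$\overline F_0\La_0^{\eps}/\overline F$ is eventually nonincreasing, which is
the condition $C(F_0,F)$ of \cite{R18}. If $F_0$ is standard normal and
$\mu>0$, then $N(\mu,1)\in\Theta_{1/2,\eps}$ for every $\eps<\mu/\sqrt2$.

For testing $\Theta_0$ against $\Theta_{\beta,\eps}$ under random censoring we
use the rule
\begin{equation}\label{test2}
\text{reject if}\quad R>1+k^{-1/4}L^{-\beta/2}
\quad\text{or}\quad\La_0(\max Z_i)>2L.
\end{equation}
Under adaptive censoring we let the critical value depend on the number at
risk. Put
\[
J(x)=x-1-\ln x,\qquad u=\ln Y(Q)+2\ln L,
\]
and use the rule
\begin{equation}\label{test3}
\text{reject if}\quad\bigl(R>1\text{ and }kJ(R)>u\bigr)
\quad\text{or}\quad Y(Q)>nL\,\overline F_0(Q).
\end{equation}
This rule involves neither $\beta$ nor $\eps$. All three tests accept if
$D_n=\varnothing$.

\section{Main results}

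We begin with the necessity of a separating function.

\begin{theorem}\label{T1}
For a lower class $A_0$ and an upper class $A_1$ the following are equivalent.
\begin{enumerate}
\item[(i)] The classes have a separating function.
\item[(ii)] For some $F_0$, the test \eqref{test1} is consistent under random
censoring for every intermediate sequence.
\item[(iii)] There are an intermediate sequence, a test $\varphi_n$ and numbers
$\alpha_0<\alpha_1$ such that, for every regular censoring law,
\[
\limsup_{n\to\infty}E\varphi_n\le\alpha_0\ \text{ for }F\in A_0,\qquad
\liminf_{n\to\infty}E\varphi_n\ge\alpha_1\ \text{ for }F\in A_1.
\]
\end{enumerate}
The implication (i)$\Rightarrow$(ii) holds for arbitrary classes.
\end{theorem}

Thus, without a separating function, the worst-case asymptotic power of a test
cannot exceed its asymptotic level, however slowly $k/n$ tends to zero. This
applies to Example~\ref{ex2}, so the B-condition for each pair of d.f.'s is not
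enough. The same method shows that knowing two tails up to asymptotic
equivalence is not enough either, however different they are.

\begin{corollary}\label{C1}
For any $G,H\in\cH$ there are $G_1,H_1\in\cH$ with
$\overline G_1\sim\overline G$ and $\overline H_1\sim\overline H$ and with the
following property. For every intermediate sequence and every test, there are
regular censoring laws, one for $G_1$ and one for $H_1$, under which
\[
\liminf_{n\to\infty}E_{H_1}\varphi_n\le\limsup_{n\to\infty}E_{G_1}\varphi_n.
\]
\end{corollary}

In particular, consider the Weibull-type and log-Weibull-type classes, defined
by regular variation of $\La_F(x)$ and of $\La_F(e^x)$. They admit no
consistent test under random censoring, and hence no separating function.
Example~2 of \cite{R18} therefore needs an assumption on hazard rates. Regular
variation of $h_F(x)$ and of $e^xh_F(e^x)$, respectively, suffices.

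We turn to the number of failures that must be retained. In the next two
theorems $F_0$ is an arbitrary known d.f., and we test $\Theta_0$ against
$\Theta_{\beta,\eps}$.

\begin{theorem}\label{T2}
A consistent test under random censoring exists if and only if
$k_n/(\ln n)^{2\beta}\to\infty$. In that case the test \eqref{test2} is
consistent.
\end{theorem}

For adaptive censoring we need the Chernoff information between the
exponential laws with rates $1$ and $1-\eps$,
\[
\chi(\eps)=J\Bigl(\frac{-\ln(1-\eps)}{\eps}\Bigr),\qquad
\chi(\eps)\sim\frac{\eps^2}{8}\ \text{ as }\eps\to0.
\]
Define
\[
k_n^*=\frac{\ln n}{\chi(\eps)}\ \text{ if }\beta=0,\qquad
k_n^*=\frac{8}{\eps^2}\,\frac{(2\beta)^{2\beta}}{(1+2\beta)^{1+2\beta}}\,
(\ln n)^{1+2\beta}\ \text{ if }0<\beta\le1.
\]

\begin{theorem}\label{T3}
\leavevmode
\begin{enumerate}
\item[(i)] If $\liminf k_n/k_n^*>1$, the test \eqref{test3} is consistent under
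adaptive censoring.
\item[(ii)] If $\liminf k_n/k_n^*<1$, no test is consistent under adaptive
censoring. Moreover, there are $F_1\in\Theta_{\beta,\eps}$ and a
non-randomized adaptive censoring rule, the same for $F_0$ and $F_1$, such that
the total variation distance between the two laws of $D_n$ tends to zero along
a subsequence.
\end{enumerate}
\end{theorem}

Part (ii) thus holds even for two simple hypotheses and a censoring rule known
to the statistician. We do not treat the boundary case $\liminf k_n/k_n^*=1$.
Letting $\eps\downarrow0$ shows that the union of the classes
$\Theta_{\beta,\eps}$ over $\eps$ can be discriminated from $\Theta_0$ under
adaptive censoring if and only if $k_n/(\ln n)^{1+2\beta}\to\infty$.
Table~\ref{tab} lists the results for the two conditions of \cite{R18}.

\begin{table}[ht]
\centering
\caption{Requirements on $k$ for testing $\Theta_0$ against
$\Theta_{\beta,\eps}$.}\label{tab}
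\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Censoring & B-condition ($\beta=0$) & C-condition ($\beta=1$)\\ \hline
random & $k\to\infty$ & $k/\ln^2n\to\infty$\\
adaptive (sharp threshold) & $\ln n/\chi(\eps)$ &
$\frac{32}{27}\,\eps^{-2}\ln^3n$\\ \hline
\end{tabular}
\end{table}

Informally, the constant $32/27$ arises as follows. At the level $\La_0=sL$
about $n^{1-s}$ items are alive, and the relative margin between the hazards is
$\eps/(sL)$. A run of $k$ failures fits both hazards equally well with
probability roughly $\exp(-k\eps^2/(8s^2L^2))$. The censor can wait for such a
run if $k<8\eps^{-2}s^2(1-s)L^3$, and this bound is largest at $s=2/3$.

\section{Auxiliary results and proofs}

\subsection{Auxiliary results}

Put
\[
N(x)=\sum_i\delta_iI(Z_i\le x),\qquad V(x)=\int_{-\infty}^xY\,d\La_F,\qquad
R^F=\frac{V(\infty)-V(Q)}k.
\]
Thus $R^F$ is the statistic $R$ computed with the true d.f. Under either
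mechanism, $N$ is a counting process with continuous compensator $V$. We use
two standard consequences \cite[Chapter~II]{ABGK}. First, $M=N-V$ is a square
integrable martingale with predictable variation $V$. Second, for every
stopping time $\tau$ and every $a>0$, the exponential supermartingale gives
\begin{equation}\label{expo}
E\exp\bigl\{(1-1/a)(V(\infty)-V(\tau))-(N(\infty)-N(\tau))\ln a\bigr\}\le1.
\end{equation}

\begin{lemma}\label{L1}
Under random censoring, $Q\to+\infty$ in probability and
$R^F=1+O_P(k^{-1/2})$.
\end{lemma}

\begin{proof}
The function $x\mapsto P(Z_1>x,\delta_1=1)$ is continuous, positive and
nonincreasing, and tends to zero. So for large $n$ it equals $2k/n$ at a point
$x_n$, and $x_n\to\infty$. The number of failures after $x_n$ is binomial with
mean $2k$, whence $P(Q>x_n)\to1$. On this event
\[
k|1-R^F|=|M(\infty)-M(Q)|\le2\sup_{x\ge x_n}|M(x)-M(x_n)|.
\]
Since $E(M(\infty)-M(x_n))^2=2k$, Doob's inequality completes the proof.
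\end{proof}

\begin{lemma}\label{L2}
Under adaptive censoring, $P(kJ(R^F)\le u)\to1$ and
$Y(Q)/(n\overline F(Q))=O_P(1)$.
\end{lemma}

\begin{proof}
For $1\le y\le n$, let $\tau_y$ be the first failure time $x$ with $Y(x)\le y$,
or $+\infty$ if there is none. It is a stopping time. On the event
$\Omega_y=\{Q>-\infty,\ Y(Q)=y\}$ we have $\tau_y=Q$, so the exponent in
\eqref{expo} with $\tau=\tau_y$ equals $k((1-1/a)R^F-\ln a)$. This is at least
$kJ(a)$ if $R^F\ge a>1$ or if $R^F\le a<1$. Take for $a$ the two roots of
$kJ(a)=\ln y+2\ln L$. Markov's inequality gives
\[
P(\Omega_y,\ kJ(R^F)>u)\le\frac2{yL^2}.
\]
The sum over $y$ is $O(1/L)$, which proves the first claim. For the second,
note that $Y(x)\le\#\{i:X_i>x\}$. The process
$\#\{i:X_i>x\}/(n\overline F(x))$ is a nonnegative martingale with mean one, so
its supremum is $O_P(1)$.
\end{proof}

The next statement is the main step in Theorem~\ref{T1}. A single regular
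censoring law can force a test, at infinitely many sample sizes, to base its
decision on the value of the hazard rate at one point.

\begin{proposition}\label{P}
For every intermediate sequence and every test $\varphi_n$ there is a function
$\pi\colon(0,\infty)^2\to[0,1]$ with the following property. Let
$0<c_1<c_2<\cdots\to\infty$, and let $F$ have a constant hazard rate $v_j>0$ in
a neighbourhood of each $c_j$. Then there are a regular censoring law and
sample sizes $n_1<n_2<\cdots$ such that
\[
E\varphi_{n_j}-\pi(c_j,v_j)\to0\quad\text{as }j\to\infty.
\]
\end{proposition}

\subsection{The proof of the proposition}

For $c,v,p>0$ define a reference experiment as follows. Let $x_*<c$ be the root
of $p(c-x)^ce^{v(c-x)}=1$. The lifetimes and censoring times are independent
and exceed $x_*$. The lifetimes have hazard rate $v$ on $(x_*,\infty)$, and the
censoring times have hazard rate $c/(c-x)$ on $(x_*,c)$. Then
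\begin{equation}\label{ref}
P(Z_1>x)=p(c-x)^ce^{v(c-x)}
\end{equation}
for $x_*\le x<c$. Let $\psi_n(c,v,p)$ be the expectation of $\varphi_n$ in this
experiment, and set
\[
\pi(c,v)=\limsup_{p\downarrow0}\ \limsup_{n\to\infty}\psi_n(c,v,p).
\]

Now let $F$ be as in the statement, and put $c_0=0$. We shall choose numbers
$\ell_1>\ell_2>\cdots>0$ with $\ell_j<1-c_{j-1}/c_j$. The censoring law $\mu$
will have hazard rate $1/a(x)$ on $(0,\infty)$, where
\[
a(x)=\max\bigl\{\ell_{j+1},\ \min\{\ell_j,\ 1-x/c_j\}\bigr\},\qquad
c_{j-1}\le x\le c_j.
\]
The function $a$ is positive, continuous, nonincreasing and piecewise linear,
and its slopes tend to zero. Hence $\mu$ has a von Mises d.f.\ and belongs to
the Gumbel domain \cite[Proposition~1.1]{Resnick}. So $\mu$ is regular for any
such choice.

Let $\mu_j$ be the law on $(0,c_j)$ obtained by putting $\ell_{j+1}=0$. It
depends only on $\ell_1,\ldots,\ell_j$. Its hazard rate agrees with that of
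$\mu$ up to the point $c_j(1-\ell_{j+1})$, so the total variation distance
satisfies
\begin{equation}\label{tv}
d_{TV}(\mu,\mu_j)\le\mu_j\bigl((c_j(1-\ell_{j+1}),c_j)\bigr).
\end{equation}
The right-hand side tends to zero as $\ell_{j+1}\downarrow0$.

On some interval $(b_j,c_j)$ the hazard rates of $F$ and $\mu_j$ are $v_j$ and
$c_j/(c_j-x)$. Under the pair $(F,\mu_j)$, formula \eqref{ref} therefore holds
on this interval with $c=c_j$, $v=v_j$ and
\[
p=p_j=\overline F(c_j)\,(c_j\ell_j)^{-c_j}
\exp\Bigl(-\int_0^{c_j(1-\ell_j)}\frac{dx}{a(x)}\Bigr).
\]
Consequently the law of $(Z_1,\delta_1)$ restricted to $\{Z_1>b_j\}$ is exactly
the same as in the reference experiment $(c_j,v_j,p_j)$. The two samples can
be coupled so that their observations above $b_j$ coincide. Their retained
data then coincide on the event $\{Q>b_j\}$.

For fixed $\ell_1,\ldots,\ell_{j-1}$, the number $p_j$ is a positive continuous
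function of $\ell_j$. It tends to zero as $\ell_j\downarrow0$, because the
integral is at least $(c_j-c_{j-1})/\ell_j-c_j$. Thus, whatever upper bound we
impose on $\ell_j$, every sufficiently small value of $p_j$ is attained.

We now choose $\ell_1,n_1,\ell_2,n_2,\ldots$ in this order. First take $\ell_j$
so that
\[
\bigl|\limsup_n\psi_n(c_j,v_j,p_j)-\pi(c_j,v_j)\bigr|<1/j
\]
and, if $j>1$, so small that the bound \eqref{tv} for $\mu_{j-1}$ is at most
$1/(jn_{j-1})$. In the reference experiment a failure in $(b_j,c_j)$ has
positive probability, and $k/n\to0$. Hence $P(Q\le b_j)\to0$ there. Take
$n_j$ larger than the previous sample sizes, such that this probability is
less than $1/j$ and $|\psi_{n_j}(c_j,v_j,p_j)-\pi(c_j,v_j)|<1/j$.

At sample size $n_j$, replacing $\mu$ by $\mu_j$ changes $E\varphi_{n_j}$ by at
most $n_jd_{TV}(\mu,\mu_j)\le1/j$. Passing to the reference experiment changes
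it by at most another $1/j$. Hence $|E\varphi_{n_j}-\pi(c_j,v_j)|\le3/j$.
\qed

\subsection{The proof of Theorem \ref{T1}}

Suppose that $F_0$ separates the classes. By Lemma~\ref{L1}, $Q\to\infty$ and
$R^F\to1$ in probability. When $Q$ is large, $R\le(1-\eps)R^F$ if $F\in A_0$,
and $R\ge R^F/(1-\eps)$ if $F\in A_1$, where $\eps=\eps(F)>0$. This proves
(i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is immediate.

Assume (iii) and take $\pi$ from Proposition~\ref{P}. Put
$\bar\alpha=(\alpha_0+\alpha_1)/2$ and
\[
\rho(c)=\sup\{v>0:\ \pi(c,v)\ge\bar\alpha\},\qquad\sup\varnothing=0.
\]
We claim that for all $G\in A_0$ and $H\in A_1$,
\begin{equation}\label{sandwich}
h_H\le\rho\le h_G\quad\text{eventually}.
\end{equation}

Suppose that $\rho(c_j)>h_G(c_j)$ along a sequence $c_j\uparrow\infty$. Choose
$v_j>h_G(c_j)$ with $\pi(c_j,v_j)\ge\bar\alpha$. Take continuous functions
$0\le\omega_j\le1$ with disjoint supports, such that $\omega_j=1$ near $c_j$
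and $\omega_j$ is supported in a short interval on which $h_G<v_j$. The hazard
rate
\begin{equation}\label{bump}
h=h_G+\sum_j\omega_j\,(v_j-h_G)
\end{equation}
is eventually continuous, is at least $h_G$, and equals $v_j$ near $c_j$. It
defines a member of the lower class $A_0$. For this d.f.,
Proposition~\ref{P} gives a regular censoring law with
$\limsup E\varphi_n\ge\bar\alpha>\alpha_0$, contrary to (iii).

Suppose next that $\rho(c_j)<h_H(c_j)$ along a sequence $c_j\uparrow\infty$.
Choose $v_j$ strictly between $\max\{\rho(c_j),h_H(c_j)/2\}$ and $h_H(c_j)$.
Then $\pi(c_j,v_j)<\bar\alpha$. The same construction gives a hazard rate $h$
that equals $v_j$ near $c_j$ and satisfies $h_H/2\le h\le h_H$. Its integral
diverges, so it defines a d.f., which belongs to $A_1$. Now
Proposition~\ref{P} gives $\liminf E\varphi_n\le\bar\alpha<\alpha_1$, again a
contradiction. This proves \eqref{sandwich}.

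The function $h_0(x)=\lim_{r\downarrow0}\sup_{|y-x|<r}\rho(y)$ is upper
semicontinuous, hence Borel. Since $h_0\ge\rho$ and each $h_G$ is eventually
continuous, $h_0$ also satisfies \eqref{sandwich}. Applying this to one pair
$G,H$, we find $x_1$ such that $h_0$ is locally bounded on $[x_1,\infty)$ and
has an infinite integral there. So $\La_0(x)=\int_{x_1}^{\max(x,x_1)}h_0(y)\,dy$
defines a d.f.\ $F_0$.

Given $G\in A_0$, Definition~\ref{def2} provides $G'\in A_0$ with $B(G,G')$.
Eventually $h_0\le h_{G'}\le(1-\eps)h_G$, which is $B(G,F_0)$. Similarly, given
$H\in A_1$, there is $H'\in A_1$ with
$h_H\le(1-\eps)h_{H'}\le(1-\eps)h_0$ eventually, which is $B(F_0,H)$.
\qed

\subsection{The proof of Corollary \ref{C1}}

Let $c_j$ run through all sufficiently large integers, and let $v_j=1$. Define
$h$ by \eqref{bump}, with supports so short that $h-h_G$ is integrable. This
$h$ is eventually positive and continuous. Take a d.f.\ $G_1$ with
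$\La_{G_1}(x)=\La_G(x)-\int_x^\infty(h-h_G)\,dy$ for large $x$. Then
$G_1\in\cH$ and $\overline G_1\sim\overline G$. Construct $H_1$ from $H$ in the
same way. Both d.f.'s have hazard rate $1$ near all large integers. By
Proposition~\ref{P}, for suitable regular censoring laws,
\[
\liminf_nE_{H_1}\varphi_n\le\liminf_j\pi(j,1)\le\limsup_nE_{G_1}\varphi_n.
\]
This is the required inequality.
\qed

\subsection{The proof of Theorem \ref{T2}}

Suppose that $k/L^{2\beta}\to\infty$, and put $\zeta_n=k^{-1/4}L^{-\beta/2}$.
Then $k^{-1/2}=o(\zeta_n)$ and $\zeta_n=o(L^{-\beta})$. By Lemma~\ref{L1} we may
assume that $Q$ lies in the half-line on which the hazard inequality for $F$
holds.

If $F\in\Theta_0$, then $R\le R^F=1+o_P(\zeta_n)$. Also
$\overline F=O(\overline F_0)$, so $P(\La_0(\max Z_i)>2L)=O(1/n)$. If
$F\in\Theta_{\beta,\eps}$ and $\La_0(\max Z_i)\le2L$, then $R^F\le(1-g)R$ with
$g=\eps(2L)^{-\beta}$. Hence $R\ge(1+g)R^F=1+g+o_P(g)$. So the test
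\eqref{test2} is consistent.

For the lower bounds here and in Theorem~\ref{T3} we use one alternative.
Choose an integer $m_0\ge1$ with $\eps m_0^{-\beta}<1$, and define
\begin{equation}\label{F1}
\La_{F_1}(x)=\int_0^{\La_0(x)}\theta(t)\,dt,\qquad
\theta(t)=\begin{cases}1,&t<m_0,\\
1-\eps\lfloor t\rfloor^{-\beta},&t\ge m_0.\end{cases}
\end{equation}
Then $F_1\in\Theta_{\beta,\eps}$, while $F_0\in\Theta_0$.

Suppose that $k=O(L^{2\beta})$ along a subsequence, to which we restrict $n$.
Since $k\to\infty$, we have $\beta>0$. Compare lifetimes from $F_0$ censored by
$F_1$ with lifetimes from $F_1$ censored by $F_0$. In both cases the $Z_i$ have
survival function $\overline F_0\overline F_1\ge\overline F_0^{\,2}$. Given the
$Z_i$, the indicators are independent. Their means are $1/(1+\theta_i)$ in the
first case and $\theta_i/(1+\theta_i)$ in the second, where
$\theta_i=\theta(\La_0(Z_i))$.

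We have $nP(\La_0(Z_1)>L/3)\ge n^{1/3}$ and $k=o(n^{1/3})$. So, with probability
tending to one, the $3k$ largest $Z_i$ all satisfy $\La_0(Z_i)>L/3$. The two
means of each of their indicators are then $1/2\pm e_i$, with
$e_i=O(L^{-\beta})$ uniformly. In particular, with probability tending to one
these $3k$ observations include $k+1$ failures and so determine $D_n$. The
squared Hellinger affinity between the two conditional laws of the $3k$
indicators is
\[
\prod_i(1-4e_i^2)\ge\exp(-O(kL^{-2\beta}))\ge c>0.
\]
The sum of the two error probabilities of any test is at least half the
squared affinity. For a test based on $D_n$ it is therefore at least
$c/2-o(1)$.
\qed

\subsection{The proof of Theorem \ref{T3}}

\emph{Part (i).} As before, we may assume that the hazard inequality for $F$
holds on $(Q,\infty)$. By Lemma~\ref{L2} we may also assume that
$kJ(R^F)\le u$. Note that $0<u\le L+2\ln L$, and that $J$ decreases on $(0,1]$
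and increases on $[1,\infty)$.

Let $F\in\Theta_0$. Then $R\le R^F$, so the first rejection condition in
\eqref{test3} fails. The second has probability tending to zero, by
Lemma~\ref{L2} and the relation $\overline F=O(\overline F_0)$.

Let $F\in\Theta_{0,\eps}$. Put $b=-\ln(1-\eps)/\eps$ and $a=(1-\eps)b$. Then
$J(a)=J(b)=\chi(\eps)$, and so $a<1<b$. For large $n$ the assumption on $k$
gives $u<k\chi(\eps)$. Hence $R^F>a$ and $R\ge R^F/(1-\eps)>b$. Thus
$kJ(R)>u$, and the test rejects.

Finally, let $F\in\Theta_{\beta,\eps}$ with $\beta>0$. Put $d=\sqrt L$ and
consider the stopping time $\sigma=\inf\{x:Y(x)\le2k/d\}$. We have
\[
E(V(\infty)-V(\sigma))=E(N(\infty)-N(\sigma))\le2k/d.
\]
So, with probability tending to one,
\begin{equation}\label{rest}
V(\infty)-V(\sigma)\le k/\sqrt d.
\end{equation}
We show that for large $n$ the test cannot accept on the events assumed so far.
All the terms $o(1)$ below are non-random.

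Suppose that it accepts. Put $w=\sqrt{2u/k}$. Then $w\to0$ uniformly, because
$k/L\to\infty$. Since $J(1+x)\sim x^2/2$ as $x\to0$,
\begin{equation}\label{two}
R\le1+(1+o(1))w\le2,\qquad R^F\ge1-(1+o(1))w.
\end{equation}
Let $t=\La_0(Q)+d$, choose $x'$ with $\La_0(x')=t$, and put
$g=\eps t^{-\beta}$. As $Y$ is nonincreasing, $Y(x')\,d\le kR\le2k$. Hence
$x'\ge\sigma$. The hazard inequality and \eqref{rest} now give
\begin{align*}
k(R-R^F)&\ge g\int_Q^{x'}Y\,d\La_0\ge g\,(V(x')-V(Q))\\
&\ge gk\,(R^F-d^{-1/2})\ge(1-o(1))\,gk.
\end{align*}
Together with \eqref{two} this yields $g\le(2+o(1))w$, that is,
\[
k\le(8+o(1))\,\eps^{-2}\,u\,t^{2\beta}.
\]
Acceptance also gives $\ln Y(Q)\le L+\ln L-\La_0(Q)$. Therefore
$u+t\le L+3\ln L+d=(1+o(1))L$. Moreover,
\[
u\,t^{2\beta}\le(u+t)^{1+2\beta}\max_{0\le s\le1}s^{2\beta}(1-s)
=(u+t)^{1+2\beta}\frac{(2\beta)^{2\beta}}{(1+2\beta)^{1+2\beta}}.
\]
So $k\le(1+o(1))k_n^*$, which contradicts the assumption for large $n$.

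\medskip
\emph{Part (ii).} Take $F_1$ from \eqref{F1}. Under both d.f.'s, $X_i$ is
almost surely recovered from $\La_0(X_i)$ by the strictly increasing map
$t\mapsto\inf\{x:\La_0(x)\ge t\}$. We may therefore change the time scale and
assume that $F_0$ is standard exponential and that $F_1$ has hazard rate
$\theta(t)$.

Choose $\eta\in(0,1)$ such that $k\le(1-\eta)k_n^*$ for infinitely many $n$. We
construct the censoring rule for all sufficiently large such $n$. For the other
$n$ we do not censor, and along them $Q\to\infty$ by Lemma~\ref{L1}.

\smallskip
\emph{Step 1: the censoring rule.} Let $s=\eta/2$ if $\beta=0$, and
$s=2\beta/(1+2\beta)$ otherwise. Put
\[
m=\lfloor sL\rfloor,\quad y_0=\lfloor ne^{-m}/2\rfloor,\quad
K=\lceil L^4\rceil,\quad r=\lfloor y_0/(4K)\rfloor,
\]
\[
t_j=m+jK/y_0,\qquad y_j=y_0-2jK,\qquad0\le j\le r.
\]
Then $y_j\ge y_0/2$, $t_r\le m+1/4$ and $k=o(K)$. On $[t_0,t_r]$ the hazard rate
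is a constant $\lambda$. It equals $1$ under $F_0$ and $\theta:=\theta(m)$ under
$F_1$, where $0<\theta(m_0)\le\theta<1$. Set
\[
b=\frac{-\ln\theta}{1-\theta},\qquad T=(k+1)b,\qquad U=[T,\ T+1/L].
\]

No item is withdrawn before $t_0$. For $j=0,\ldots,r-1$ we proceed as follows.
At time $t_j$, if more than $y_j$ items are at risk, withdraw those with the
largest indices so that $y_j$ remain. If a $(k+1)$th failure occurs within
$(t_j,t_{j+1})$, say at time $\xi$, and if $\int_{t_j}^{\xi}Y(x)\,dx\in U$, then
stop the experiment by withdrawing all survivors at time $\xi$. There are no
other withdrawals. This rule uses only the past and is the same under both
hypotheses.

\smallskip
\emph{Step 2: reduction to independent blocks.} Take independent exponential
variables $\xi_{j,i}$ with rate $\lambda$, for $0\le j<r$ and $1\le i\le y_j$.
By lack of memory, the experiment can be constructed with the following
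property. Whenever $y_j$ items are kept at $t_j$, its failure times in
$(t_j,t_{j+1})$, until it stops, are the points $t_j+\xi_{j,i}$ lying in that
interval.

The number $\nu_j$ of these points is binomial with mean in $[\lambda K/3,K]$.
Binomial tail bounds give
\[
P(k+1\le\nu_j\le2K\text{ for all }j<r)\ge1-2ne^{-cK}\to1
\]
for some $c>0$. Also, at least $y_0$ items survive until $t_0$ with probability
tending to one, since $\overline F_1(m)\ge\overline F_0(m)=e^{-m}$. Let $\Omega$
be the intersection of these two events. By induction on $j$, on $\Omega$
exactly $y_j$ items are kept at each $t_j$, $j<r$, reached before stopping.

Let $\xi_{j,(i)}$ be the order statistics of the $j$th block, with
$\xi_{j,(0)}=0$. Let $S_j$ be the vector with coordinates
\[
(y_j-i+1)(\xi_{j,(i)}-\xi_{j,(i-1)}),\qquad1\le i\le k+1.
\]
By R\'enyi's representation these coordinates are independent exponentials with
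rate $\lambda$. On $\Omega$, their sum $|S_j|$ is the integral examined by the
rule in block $j$, if that block is reached. Let $j^*$ be the first $j<r$ with
$|S_j|\in U$, if there is one.

On $\Omega$, when $j^*$ exists, $D_n$ consists of the first $k+1$ failures of
block $j^*$ and of $y_{j^*}-k-1$ observations censored at the last of these
failures. It is thus a function of $(j^*,S_{j^*})$, and this function does not
depend on $\lambda$. Furthermore, $Q>m$.

\smallskip
\emph{Step 3: comparison of the two laws.} Put $q_\lambda=P(|S_0|\in U)$. The
pair $(j^*,S_{j^*})$ has the subprobability density
\[
f_\lambda(j,z)=(1-q_\lambda)^j\lambda^{k+1}e^{-\lambda|z|}I(|z|\in U),\qquad
0\le j<r,\quad z\in(0,\infty)^{k+1}.
\]
By the choice of $T$,
\[
1\le\theta^{k+1}e^{(1-\theta)|z|}\le e^{1/L}\quad\text{for }|z|\in U.
\]
The first inequality gives $q_1\le q_\theta$. The second then gives
$f_1\ge e^{-1/L}f_\theta$. Hence
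\[
\sum_j\int\min(f_1,f_\theta)\,dz\ge e^{-1/L}\bigl(1-(1-q_\theta)^r\bigr)
\ge e^{-1/L}(1-e^{-rq_1}).
\]
Suppose that $rq_1\to\infty$. Then, by Step~2, the total variation distance
between the two laws of $D_n$ tends to zero. Also $P(Q>m)\to1$ under both
hypotheses, so the rule is an adaptive censoring in our sense.

\smallskip
\emph{Step 4: proof that $rq_1\to\infty$.} The number $b$ is bounded. Using
$l!\le e\sqrt l\,(l/e)^l$ with $l=k+1$, we obtain
\[
q_1=\int_U\frac{x^ke^{-x}}{k!}\,dx\ge\frac{T^ke^{-T-1}}{L\,k!}
\ge\frac{e^{-(k+1)J(b)}}{e^2bL\sqrt{k+1}}.
\]
Since $J(b)=\chi(\eps m^{-\beta})$ and $\ln r=(1-s)L+O(\ln L)$,
\[
\ln(rq_1)\ge(1-s)L-(k+1)\chi(\eps m^{-\beta})-O(\ln L).
\]
If $\beta=0$, the right-hand side is at least $\eta L/2-O(\ln L)$. If
$\beta>0$, then
\[
\chi(\eps m^{-\beta})\sim\frac{\eps^2}{8(sL)^{2\beta}},\qquad
k_n^*=8\eps^{-2}s^{2\beta}(1-s)L^{1+2\beta},
\]
so the right-hand side is at least $(\eta-o(1))(1-s)L$. In both cases
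$rq_1\to\infty$, which completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem{ABGK} P.~K. Andersen, \O. Borgan, R.~D. Gill and N. Keiding,
\emph{Statistical Models Based on Counting Processes}, Springer, 1993.

\bibitem{BGDF} J. Beirlant, A. Guillou, G. Dierckx and A. Fils-Villetard,
Estimation of the extreme value index and extreme quantiles under random
censoring, \emph{Extremes} 10 (2007), 151--174.

\bibitem{BR} M. Bladt and I. Rodionov, Censored extreme value estimation,
arXiv:2312.10499.

\bibitem{Breslow} N.~E. Breslow, Analysis of survival data under the
proportional hazards model, \emph{Int. Stat. Rev.} 43 (1975), 45--57.

\bibitem{Chernoff} H. Chernoff, A measure of asymptotic efficiency for tests of
a hypothesis based on the sum of observations, \emph{Ann. Math. Statist.} 23
(1952), 493--507.

\bibitem{CI} E. Cramer and G. Iliopoulos, Adaptive progressive Type-II
censoring, \emph{TEST} 19 (2010), 342--358.

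\bibitem{DP} A. Dembo and Y. Peres, A topological criterion for hypothesis
testing, \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{EFG} J.~H.~J. Einmahl, A. Fils-Villetard and A. Guillou, Statistics of
extremes under random censoring, \emph{Bernoulli} 14 (2008), 207--227.

\bibitem{ER} P. Erd\H os and A. R\'enyi, On a new law of large numbers,
\emph{J. Analyse Math.} 23 (1970), 103--111.

\bibitem{KR} N.~S. Kogut and I.~V. Rodionov, On tests for distinguishing
distribution tails, \emph{Theory Probab. Appl.} 66 (2021), 348--363.

\bibitem{Resnick} S.~I. Resnick, \emph{Extreme Values, Regular Variation, and
Point Processes}, Springer, 1987.

\bibitem{R17} I.~V. Rodionov, On discrimination between two close distribution
tails, arXiv:1702.05641.

\bibitem{R18} I.~V. Rodionov, On discrimination between classes of distribution
tails, \emph{Probl. Inf. Transm.} 54 (2018), 124--138; arXiv:2202.11619.

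\bibitem{R23} I. Rodionov, Location- and scale-free procedures for
distinguishing between distribution tail models, arXiv:2301.03894.

\end{thebibliography}

\end{document}
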